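\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fc}{\mathfrak{c}}
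\newcommand{\fm}{\mathfrak{m}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sD}{\mathsf{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\grad}{grad}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\ }

\begin{document}

\title{\bfseries Completeness of Noether martingales in stochastic optimal control:\\
Merton's problem and the Yamabe and K\"ahler--Ricci flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contact symmetry of a Hamilton-Jacobi-Bellman equation gives a local martingale of the optimal process, whatever the terminal reward. We determine when these Noether martingales are complete, meaning that their terminal values reproduce every smooth function of the state up to a given order. We treat smooth, strictly parabolic equations in any dimension, and symmetries that fix the time variable. Completeness of order four holds locally if and only if a contact transformation makes the equation linear, as in Merton's portfolio problem. At order three, near generic points, exactly two further equations appear: the potential forms of the Yamabe flow and of the K\"ahler--Ricci flow.
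\end{abstract}

\section{Introduction}

A Hamiltonian system with $n$ degrees of freedom has, locally, $2n$ independent time-dependent first integrals. Every function of the final state is therefore the value of a conserved quantity, and so comes from a symmetry. When noise is added, conserved quantities are replaced by martingales. Thieullen and Zambrini~\cite{TZ} and Lescot and Zambrini~\cite{LZ} obtained such martingales from point symmetries in Euclidean quantum mechanics. De Vecchi, Mastrogiacomo, Turra and Ugolini~\cite{DMTU} extended this to general control problems: if $\Omega$ generates a contact symmetry of the Hamilton-Jacobi-Bellman (HJB) equation, $U$ is a smooth solution and $X$ is the optimal process, then
\[O_t=\Omega(t,X_t,U(t,X_t),\nabla U(t,X_t))\]
is a local martingale. We call it a \emph{Noether martingale}. They also showed that Merton's portfolio problem~\cite{Merton} has infinitely many of them.

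This suggests a question. \emph{For which control problems do the symmetries account for all the martingales of the optimal process, as they account for all the first integrals in mechanics?} We call the Noether martingales \emph{complete of order $k$} if, for every terminal reward, their terminal values realize every Taylor polynomial of degree $k$ in the state. In probabilistic terms, over a short horizon $\delta$ every smooth function of the final state is matched by a Noether martingale with an $L^2$ error $o(\delta^{k/2})$.

\medskip

Three lines of earlier work are close to this question. The first is linearization by symmetries. The criterion of Kumei and Bluman~\cite{KB} asks for an infinite family of symmetries of a prescribed form, parametrized by the solutions of a linear equation.
The second is group classification. In one space variable, Magadeev~\cite{Mag} showed that non-linearizable evolution equations have finite-dimensional contact symmetry algebras, and classified these algebras; see also~\cite{HZQ}, and~\cite{DDMU} for a probabilistic treatment of one-dimensional Kolmogorov equations. In several variables, the classifications known to us fix in advance either the shape of the equation, as in~\cite{DKS}, or the group, as in~\cite{AGLM,AGMM}.
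The third is the study of differential invariants. McMillan~\cite{McM} constructed invariants of general parabolic equations which detect the Monge--Amp\`ere property. Ferapontov, Kruglikov and co-authors~\cite{FK,BFKN} test integrability through the curvature that the symbol of an equation defines on its solutions. We borrow the idea of using this curvature.

\medskip

We answer the question locally, in every dimension $n$, for smooth and strictly parabolic equations and for the symmetries considered in~\cite{DMTU}, which fix the time variable. No shape is prescribed for the equation or for its symmetries.

Completeness of order four holds exactly when the equation is contact equivalent to a linear one, and then it holds at all orders (Theorem~\ref{thm:four}). Thus the mechanism at work in Merton's problem is the only one. The number four is optimal in every dimension, and we find all the exceptions at order three (Theorem~\ref{thm:three}). Near generic points they are equivalent to
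\[
u_t=\frac{n+2}{n-2}\,(-\Delta u)^{\frac{n-2}{n+2}}\quad(n\neq2)
\qquad\text{or}\qquad
u_t=\log\det(-u_{j\bar k})\quad(n\text{ even}).
\]
Both are HJB equations. In reversed time, the inverse of the optimal covariance follows the Yamabe flow in the first case (for $n\ge3$) and the K\"ahler--Ricci flow in the second. The symmetries of these two flows are classical. The new point is the converse: a count of Taylor coefficients forces a conformal or a complex structure to appear, and then forces the equation. For $n=1$ the list could also be sought in the classification of~\cite{Mag}, which we do not use. For $n\geq2$ we know of no earlier result of this kind.

\subsection*{Plan of the paper}
Section~\ref{s:survey} recalls the setting and fixes the notation. Section~\ref{s:complete} defines completeness and states the main theorems, which are proved in Section~\ref{s:proof}. Section~\ref{s:models} describes the control problems behind the three normal forms.

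\section{A brief survey on HJB equations and contact symmetries}\label{s:survey}

\subsection{Control problems and Noether martingales}

Consider the problem of maximizing $\mathbb E[\int_t^TL(s,X_s,\alpha_s)\,ds+g(X_T)]$ over the controls $\alpha$, where $dX_s=\mu(s,X_s,\alpha_s)\,ds+\sigma(s,X_s,\alpha_s)\,dW_s$ in $\R^n$. Its HJB equation is
\begin{equation}\label{eq:hjb}
u_t+H(t,x,u,p,q)=0,\qquad p=\nabla u,\quad q=D^2u,
\end{equation}
with $H=\sup_\alpha\{\mu\cdot p+\frac12\tr(\sigma\sigma^Tq)+L\}$. To have a class closed under changes of variables, we allow $H$ to depend on $u$ and we do not require convexity. We write $J^k$ for the space of $k$-jets of functions of $x$, $z=(x,u,p)$ for a point of $J^1$, and $r$ for the third derivatives of $u$.

\begin{assumption}\label{ass}
The function $H$ is smooth on an open set $\cO\subset\R\times J^2$, and the symmetric matrix $a=\partial_qH$ is positive definite there.
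\end{assumption}

This assumption is in force throughout. In a control problem $2a$ is the optimal covariance, and the optimal process has generator $\tr(aD^2)+H_p\cdot\nabla$, evaluated along the solution $U$.

A smooth function $\Omega(t,x,u,p)$ generates, at each time, the contact vector field
\[
Y_\Omega=-\Omega_p\cdot\partial_x+(\Omega-p\cdot\Omega_p)\partial_u+(\Omega_x+p\,\Omega_u)\cdot\partial_p .
\]
We use the same symbol for its prolongations. The $q_{ij}$-component is $\hat D_i\hat D_j\Omega$, where $\hat D_i=\partial_{x^i}+p_i\partial_u+\sum_k q_{ik}\partial_{p_k}$. We have $[Y_\Omega,Y_{\Omega'}]=Y_{\{\Omega,\Omega'\}}$ with $\{\Omega,\Omega'\}=Y_\Omega\Omega'-\Omega_u\Omega'$. The function $\Omega$ is a \emph{symmetry} of~\eqref{eq:hjb} if it satisfies the determining equation
\begin{equation}\label{eq:det}
\cR_H(\Omega):=\Omega_t+Y_\Omega H-\Omega_uH=0\qquad\text{on }\cO
\end{equation}
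(see~\cite{DMTU,Olver}). The smooth symmetries defined on the projection of $\cO$ to $\R\times J^1$ form a Lie algebra $\fg$. Equation~\eqref{eq:det} says that $\Omega(t,x,U,\nabla U)$ solves the linearization of~\eqref{eq:hjb} at any solution $U$. When $H_u=0$, It\^o's formula then shows that $O_t$ is a local martingale, which is the Noether theorem of~\cite{DMTU}.

\subsection{Contact transformations and invariants}

Let $\kappa=du-p\cdot dx$, $\cC=\ker\kappa$ and $N=TJ^1/\cC$. A point of $J^2$ is a Lagrangian plane $\Lambda\subset\cC_z$, namely the tangent plane to the $1$-jet graph of a function. Two equations are \emph{equivalent} if they are related by a local change of variables $\tilde t=\tau(t)$, $\tilde z=\Phi_t(z)$, with $\tau'>0$ and each $\Phi_t$ a contact transformation.

Under $\Phi_t$, the function $\Omega$ transforms as a section of $N$. So does $H$, up to the addition of a function of $(t,z)$. The tangent space to the fibre of $J^2\to J^1$ at $\Lambda$ is $S^2\Lambda^*\otimes N$. Hence $a\in S^2\Lambda$ is intrinsic, and every graph carries the Riemannian metric $G=a^{-1}$.

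An \emph{invariant of order $j$ and weight $w$} is a field on an open subset of $\R\times J^j$, with values in tensors on $\Lambda$ times $N^{w}$, which is preserved at each time by the flows of all $Y_\Omega$, $\Omega\in\fg$. The metric $G$ and its curvature are invariants of weight zero, and so is the covariant derivative, along graphs, of any invariant of weight zero.

\section{Complete families of Noether martingales}\label{s:complete}

For a function $g(x)$ and a given time $t_0$, put $\Omega[g](x)=\Omega(t_0,x,g(x),\nabla g(x))$. This is the terminal value of the Noether martingale when the horizon is $t_0$ and the terminal reward is $g$.

\begin{definition}\label{def}
Equation~\eqref{eq:hjb} is \emph{complete of order $k$} on $\cO$ if, for all $t_0,x_0$, every smooth $g$ with $(t_0,j^2g(x_0))\in\cO$ and every smooth $\varphi$, there is $\Omega\in\fg$ such that
\begin{equation}\label{eq:match}
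\Omega[g](x)-\varphi(x)=O(|x-x_0|^{k+1}).
\end{equation}
\end{definition}

Completeness is preserved by equivalence, and it passes to open subsets of $\cO$.

\begin{remark}
Let $H_u=0$, and let $U$ be a smooth solution near $x_0$, for $t\leq t_0$ close to $t_0$, with $U(t_0,\cdot)=g$. Start the optimal process from $x_0$ at time $t_0-\delta$, and stop it at the exit time $\tau$ from a small fixed ball. Then~\eqref{eq:match} is equivalent to
\[\big\|(\varphi(X_{t_0})-O_{t_0})\mathbf 1_{\{\tau>t_0\}}\big\|_{L^2}=o(\delta^{k/2}),\qquad\delta\to0 .\]
Indeed, $\mathbb P(\tau\leq t_0)\to0$, and $\delta^{-1/2}(X_{t_0}-x_0)$ has bounded moments and converges in law to a non-degenerate Gaussian vector. So~\eqref{eq:match} gives a norm $O(\delta^{(k+1)/2})$, while a first non-zero Taylor term of degree $j\le k$ gives a norm of exact order $\delta^{j/2}$.
\end{remark}

The three normal forms are
\begin{align}
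&u_t+\tr\big(a(t,x)D^2u\big)+b(t,x)\cdot\nabla u+c(t,x)u+d(t,x)=0,\tag{L}\label{L}\\
&u_t=\tfrac{n+2}{n-2}\,(-\Delta u)^{\frac{n-2}{n+2}},\qquad\ \, n\neq2,\quad \Delta u<0,\tag{Y}\label{Y}\\
&u_t=\log\det(-u_{j\bar k}),\qquad\quad \R^n=\C^m,\quad (u_{j\bar k})<0,\tag{K}\label{K}
\end{align}
where $(u_{j\bar k})$ is the complex Hessian.

\begin{theorem}\label{thm:three}
Let Assumption~\ref{ass} hold, with $n\geq1$. If~\eqref{eq:hjb} is complete of order three on $\cO$, then near each point of a dense open subset of $\cO$ it is equivalent to an equation of exactly one of the forms \eqref{L}, \eqref{Y}, \eqref{K}. Conversely, each of these equations is complete of order three near every point of its domain.
\end{theorem}

\begin{theorem}\label{thm:four}
Let Assumption~\ref{ass} hold, with $n\geq1$. For every point of $\cO$ the following are equivalent:
\begin{enumerate}[(i)]
\item the equation is complete of order four on a neighborhood of the point;
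\item for each $k$, it is complete of order $k$ on a neighborhood of the point;
\item near the point, it is equivalent to a linear equation~\eqref{L}.
\end{enumerate}
\end{theorem}

\begin{remark}
Order two is much less restrictive. For every $\gamma<1$, $\gamma\neq0$, the equation $u_t=\gamma^{-1}(-\Delta u)^\gamma$ is complete of order two. Its symmetries include the harmonic functions and $(x-x_0)\cdot p+\frac{2\gamma}{1-\gamma}u$, and these suffice.
\end{remark}

Completeness enters the proofs only through the following lemma.

\begin{lemma}\label{lem:vert}
Suppose that~\eqref{eq:hjb} is complete of order three, and let $j\in\{2,3\}$.
\begin{enumerate}[(a)]
\item At each point over $\cO$, every vector tangent to the fibre of $J^j\to J^{j-1}$ is the value of some $Y_\Omega$, $\Omega\in\fg$.
\item The norm of an invariant of order $j$ and weight zero does not depend on the derivatives of order $j$. If the invariant has order three and is affine in $r$, then it does not depend on $r$.
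\end{enumerate}
\end{lemma}

\begin{proof}
Fix a point of $J^j$ and a $(j+1)$-jet above it. With $D_i$ the total derivatives,
\[Y_\Omega=\sum_{|I|\le j}(D_I\Omega)\,\partial_{u_I}-\sum_i\Omega_{p_i}D_i .\]
By completeness, the values of the $Y_\Omega$ together with $D_1,\dots,D_n$ span $TJ^j$. Let a covector $\theta$ annihilate all the $Y_\Omega$, and suppose that its components $\theta^I$ with $|I|=j$ are not all zero. Then $\theta(D_i)$ equals $\sum_{|I|=j}\theta^Iu_{I+i}$ plus a quantity that does not involve derivatives of order $j+1$. The linear map from these derivatives to $(\sum_I\theta^Iu_{I+i})_i\in\R^n$ is onto, because its transpose is multiplication of linear forms by a non-zero polynomial. So we can choose the $(j+1)$-jet with $\theta(D_i)=0$ for all $i$, which is a contradiction. This proves~(a).

The squared norm of an invariant of weight zero is annihilated by all $Y_\Omega$, so the first part of~(b) follows. For the second part, $G$ does not depend on $r$, and a polynomial map into a Euclidean space with constant norm on an open set is constant.
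\end{proof}

\section{Proof of the classification}\label{s:proof}

Until Section~\ref{s:end} we assume that the equation is complete of order three. We first determine how $H$ depends on $q$, and then how it depends on the other variables. We shrink $\cO$ whenever needed.

\subsection{The frozen equation}

Fix a point of $\cO$. After a translation, the subtraction of a polynomial from $u$ and a linear change of $x$, the point is the origin, $H(0)=0$ and $a(0)=I$. We call such coordinates \emph{centred}. Put
\[h(q)=H(0,0,0,0,q)=\tr q+h_2(q)+h_3(q)+\cdots,\qquad h_2(q)=\tfrac12\tr(B(q)q),\]
where $B$ is a self-adjoint operator on symmetric matrices. Thus $a(q)=I+B(q)+O(|q|^2)$.

Grade the variables by giving $x,p$ grade one, $u,t$ grade two and $q$ grade zero. Let $\fs_j$ be the space of polynomial symmetries of grade $j$ of the \emph{frozen equation} $u_t+h(q)=0$. The elements of $\fs_2$ are the functions
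\begin{equation}\label{eq:s2}
\tfrac12x^TQx+p^TAx+\tfrac12p^TSp+\lambda u-t\tr Q,
\end{equation}
with $Q,S$ symmetric, such that
\begin{equation}\label{eq:frozen}
\tr\big[a(q)(Q+qA+A^Tq+qSq+\lambda q)\big]=\lambda h(q)+\tr Q .
\end{equation}
The terms of degree one and two in $q$ give
\begin{gather}
A+A^T=-B(Q),\label{eq:o1}\\
dh_3(q)[Q]+dh_2(q)[qA+A^Tq]+\lambda h_2(q)+\tr(qSq)=0.\label{eq:o2}
\end{gather}
If $\Omega$ is a germ of a symmetry of~\eqref{eq:hjb} and $Y_\Omega$ vanishes at the origin of $\R\times J^1$, then its graded Taylor expansion is $\Omega_2+\Omega_3+\cdots$. Writing $H=h+H_1+\cdots$ in the same way, \eqref{eq:det} gives
\begin{equation}\label{eq:graded}
\Omega_2\in\fs_2,\qquad \cR_h(\Omega_3)+(Y_{\Omega_2}-\lambda)H_1=0 .
\end{equation}

\begin{proposition}\label{prop:frozen}
At each point of $\cO$ there are centred coordinates in which, near $q=0$ and for a constant $b>0$, one of the following holds:
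\begin{itemize}
\item[] type \textup{L:} $a(q)=I$;
\item[] type \textup{Y:} $n\neq2$ and $a(q)=(1-b\tr q)^{-4/(n+2)}I$;
\item[] type \textup{K:} $n=2m$ and $a(q)=(I-bq')^{-1}$, where $q'=\frac12(q+J^TqJ)$ and $J$ is an orthogonal complex structure.
\end{itemize}
Put $\nu=\frac{n-2}2$, $\fc=\so(n)\oplus\R I$ in type \textup{Y}, and $\nu=0$, $\fc=\mathfrak{gl}(m,\C)$ in type \textup{K}. In these two types:
\begin{enumerate}[(a)]
\item every element of $\fs_2$ has $S=0$, $A\in\fc$ and $\lambda=\frac\nu n\tr A$;
\item no element of $\fs_3$ contains a term $up_i$.
\end{enumerate}
\end{proposition}

We prepare the proof with a normalization and two lemmas. The contact transformation
\begin{equation}\label{eq:shear}
x\mapsto x+S_0p,\qquad u\mapsto u+\tfrac12p^TS_0p,\qquad q\mapsto q(I+S_0q)^{-1}
\end{equation}
keeps the coordinates centred and adds $\tr(qS_0q)$ to $h_2$. Let $\mathcal G$ be the space of the forms $\tr(qS_0q)$. Fix an $O(n)$-invariant inner product on quadratic forms in $q$, and choose $S_0$ so that $h_2\perp\mathcal G$.

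Let $\fk\subset\fs_2$ be the subalgebra $Q=0$. By~\eqref{eq:o1}, its elements have $A$ skew. The second and third terms of~\eqref{eq:o2} are then orthogonal to $\mathcal G$, so $S=0$. If $h_2\neq0$, pairing~\eqref{eq:o2} with $h_2$ also gives $\lambda=0$.

\begin{lemma}\label{lem:cubic}
Every symmetric $Q$ occurs in the leading term $\Omega_2$ of some $\Omega\in\fg$, and $h$ is real-analytic. Every cubic form $c(x)$ equals $\Omega(0,x,0,0)$ for some $\Omega\in\fs_3$.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:vert}(a) with $j=2$. As $Q$ runs over a basis, \eqref{eq:frozen} expresses $dh$ near $0$ as an analytic function of $(q,h)$. Hence $h$ is analytic.

Let $\mathcal P$ be the space of polynomials of grade three. For $P\in\mathcal P$, the function $\cR_hP$ is linear in $(x,p)$ and analytic in $q$. We truncate such functions at a degree in $q$ so high that the kernel of $\cR_h$ on $\mathcal P$ is still $\fs_3$. Give the space of truncations an $O(n)$-invariant inner product for which different degrees in $p$ and in $q$ are orthogonal. For $\Omega_2\in\fk$, the operator $\pi=Y_{\Omega_2}-\lambda$ on this space is the sum of a skew operator and a symmetric one which commute. It is therefore normal. Also $\pi\cR_h=\cR_h\pi$, since $\Omega_2$ is a symmetry of the frozen equation. So $\pi$ preserves both $\cR_h\mathcal P$ and its orthogonal complement.

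Choose $P\in\mathcal P$ with $H_1-\cR_hP\perp\cR_h\mathcal P$. Let $\Omega\in\fg$ be such that $Y_\Omega$ vanishes at the origin of $\R\times J^2$, so that $\Omega_2\in\fk$. By~\eqref{eq:graded},
\[\cR_h(\Omega_3+\pi P)+\pi(H_1-\cR_hP)=0 .\]
The two terms are orthogonal, hence $\Omega_3+\pi P\in\fs_3$. Put $r_0(x)=-P(0,x,0,0)$. The restriction of $\Omega_3+\pi P$ to $t=u=0$, $p=0$ is
\[\Omega_3(0,x,0,0)+Ax\cdot\nabla r_0+\lambda r_0 .\]
This is the cubic part of $\Omega[r_0]$, that is, the value of $Y_\Omega$ at the $3$-jet $r_0$. By Lemma~\ref{lem:vert}(a) with $j=3$, it can be any cubic form.
\end{proof}

The next lemma is of a classical kind, and we include a proof for convenience. We write $\xi\wedge w=\xi w^T-w\xi^T$.

\begin{lemma}\label{lem:rank}
Let $n\geq2$, and let $\fk\subset\so(n)$ be a subalgebra that contains a non-zero element $\xi\wedge w$ for each $\xi$ in a dense subset of $\R^n$. Then $\fk=\so(n)$, or $n=2m$ and $\fk=\mathfrak u(m)$ for some orthogonal complex structure.
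\end{lemma}

\begin{proof}
By compactness of the sphere, $W_\xi=\{w\perp\xi:\xi\wedge w\in\fk\}$ is non-zero for all $\xi\ne0$. If a skew matrix of rank two preserves a subspace $V$, then its image lies in $V$ or in $V^\perp$. Taking $\xi\notin V\cup V^\perp$, we see that $\fk$ preserves no proper non-zero subspace.

Suppose that $\dim W_\xi\geq2$ for some $\xi$. Then $\so(V)\subset\fk$ for a subspace $V$ of dimension at least three, which we take maximal. Suppose $V\neq\R^n$. By irreducibility, $\fk$ has a non-zero projection to the middle term of $\so(V)\oplus(V\otimes V^\perp)\oplus\so(V^\perp)$. The first term lies in $\fk$ and the last is a trivial $\so(V)$-module, so $\fk$ meets $V\otimes V^\perp$ in a non-zero submodule. As $V$ is absolutely irreducible, this submodule contains $V\otimes e$ for some $e\neq0$. Then $\so(V\oplus\R e)\subset\fk$, against maximality. Hence $\fk=\so(n)$.

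Otherwise each $\xi\neq0$ lies in exactly one plane $\Pi_\xi$ with $\so(\Pi_\xi)\subset\fk$. If $\xi\perp\Pi_\eta$, the rotations of $\Pi_\eta$ fix $\xi$, hence fix $W_\xi$, and so $\Pi_\xi\perp\Pi_\eta$. Thus $\R^n$ is an orthogonal sum of $m$ such planes, and $\fk$ contains a Cartan subalgebra of $\so(2m)$. It is therefore described by a set of roots $\pm e_i\pm e_j$. For given $i,j$, the roots $e_i-e_j$ and $e_i+e_j$ cannot both occur, since $\fk$ would then contain the $\so(4)$ of two planes. By irreducibility, the pairs $\{i,j\}$ that occur form a connected graph. After reorienting the planes, the roots along a spanning tree are of the form $e_i-e_j$. These generate $\mathfrak u(m)$, and no root $e_i+e_j$ is left possible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frozen}]
Write an element of $\fs_3$ as
\[\Omega=c(x)+p\cdot\Gamma(x)+M(x,p)+M_0(p)+u(\ell\cdot x+\ell'\cdot p)+t\,\ell''(x,p).\]
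Here $\Gamma$ is quadratic, $M$ is linear in $x$ and quadratic in $p$, $M_0$ is cubic and $\ell''$ is linear. The frozen equation is invariant under translations of $x$ and under addition of linear functions to $u$. Hence the operators
\[\partial_v=v\cdot\partial_x,\qquad\delta_\eta=\eta\cdot\partial_p+(\eta\cdot x)\partial_u\]
map $\fs_3$ into $\fs_2$. In the notation~\eqref{eq:s2}, $\partial_v\Omega$ has $Q=c_v:=D^2\partial_vc$, $A=\Gamma_v:=D\partial_v\Gamma$ and $\lambda=\ell\cdot v$. By~\eqref{eq:o1},
\begin{equation}\label{eq:chris}
\Gamma_v+\Gamma_v^T=-B(c_v),\qquad\Gamma_vw=\Gamma_wv .
\end{equation}
These are the equations for the Christoffel symbols, and they determine $\Gamma$. For $c=\frac16(\xi\cdot x)^3$ and $v\perp\xi$ they give $c_v=0$ and
\begin{equation}\label{eq:wedge}
2\Gamma_v=\xi\wedge B(\xi\xi^T)v .
\end{equation}
We shall also use that a trilinear form which is symmetric in one pair of arguments and skew in another is zero.

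\step{Step 1: the case $h_2=0$.}
Here $\Gamma=0$, and all elements of $\fs_2$ have $A$ skew. The part of $\delta_\eta\Omega$ that is bilinear in $(x,p)$ is $(\eta\cdot x)(\ell'\cdot p)+\eta\cdot\partial_pM$. It is skew for all $\eta$ only if $M=-\frac12(\ell'\cdot x)|p|^2$. Then $\partial_v\Omega$ has $A=0$ and $S=-(\ell'\cdot v)I$, and~\eqref{eq:o2} reads
\begin{equation}\label{eq:h3}
dh_3(q)[c_v]=(\ell'\cdot v)\tr q^2 .
\end{equation}
The matrices $c_v$ span all symmetric matrices, so $dh_3$ is $\tr q^2$ times a constant $1$-form. If $n\geq2$, such a form is closed only if it vanishes, and $h_3=0$.

Whenever $h_3=0$ we get $\ell'=0$, so every $Q$ occurs in an element of $\fs_2$ with $A=S=0$. Differentiating~\eqref{eq:frozen} gives $D^2h(q)[Q+\lambda q,\cdot\,]=0$. Hence $h$ is linear near $0$, and the type is~L.

It remains to treat $n=1$ and $h_3\neq0$. The cubic term of~\eqref{eq:frozen} shows that $\fk=0$, so $\dim\fs_2=1$. Also $\dim\fs_3=1$, because $c=0$ implies first $\partial_1\Omega=0$ and then $\delta_1\Omega=0$. Take $c=x^3/6$. By~\eqref{eq:h3}, $\ell'\neq0$. The element $\partial_1\Omega$ has $(Q,S,\lambda)=(1,-\ell',\ell)$, and $\delta_1\Omega$ has $(Q,\lambda)=(2\ell,\ell')$. They are proportional, so $\ell'=2\ell^2$. Now~\eqref{eq:frozen} becomes $(1+2\ell q)(1-\ell q)h'=1+\ell h$, whose solution is
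\[1+\ell h=(1-3\ell\tilde q)^{-1/3},\qquad\tilde q=q/(1+2\ell q).\]
After~\eqref{eq:shear}, and a change of sign of $u$ if $\ell<0$, the type is~Y. The equation~\eqref{Y} has the symmetries $xp-\frac12u$ and $x^2p-xu$. Written in centred coordinates, these span $\fs_2$ and $\fs_3$, which proves (a) and~(b).

\step{Step 2: the isotropy algebra when $h_2\neq0$.}
Now $n\geq2$ and $\fk\subset\so(n)$. By Lemma~\ref{lem:cubic} and~\eqref{eq:wedge},
\begin{equation}\label{eq:ink}
\xi\wedge B(\xi\xi^T)v\in\fk\qquad\text{whenever }v\perp\xi .
\end{equation}
Suppose that the symmetric biquadratic form $v^TB(\xi\xi^T)v$ vanished on $\{\xi\cdot v=0\}$. It would then equal $(\xi\cdot v)\,\xi^TS_0v$ for a symmetric $S_0$, and $h_2$ would lie in $\mathcal G$, which is excluded. So for a dense set of $\xi$ the element~\eqref{eq:ink} is non-zero for some $v$. By Lemma~\ref{lem:rank}, $\fk$ is the Lie algebra of $K=SO(n)$, or of $K=U(m)$ with $m\geq2$. The group $K$ preserves $h$, $\fs_2$ and $\fs_3$.

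Let $\cE$ be the space of Hessians of harmonic quadratic forms if $K=SO(n)$, and of pluriharmonic ones if $K=U(m)$. Its orthogonal complement $\cE^\perp$ consists of the scalar matrices, respectively of the symmetric matrices commuting with $J$. The $K$-module $\cE$ is irreducible and does not occur in $\cE^\perp$, so $B$ is scalar on $\cE$. A transformation~\eqref{eq:shear} with scalar $S_0$ leaves $\fk$ unchanged, and we use it to make $B|_{\cE}=0$. Relation~\eqref{eq:ink} still holds.

\step{Step 3: proof that $S=0$ and $\ell'=0$.}
Choose a $K$-equivariant lift to $\fs_3$ of the harmonic (respectively pluriharmonic) cubic forms. They form an irreducible module different from $\R^n$, so the lift has $\ell=\ell'=0$ and $\ell''=0$. By~\eqref{eq:chris} it has $\Gamma=0$. Then $\delta_\eta\Omega\in\fk$ for all $\eta$, which forces $M_0=0$ and $M=0$. So these cubic forms themselves belong to $\fs_3$. Applying $\partial_v$, we find that $\varphi_e=\frac12x^Tex\in\fs_2$ for all $e\in\cE$, that is,
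\begin{equation}\label{eq:edge}
h(q+e)=h(q),\qquad e\in\cE .
\end{equation}

Next choose an equivariant lift of $\cE^\perp$ to $\fs_2$. Its matrices $A$ and $S$ commute with $SO(n)$, respectively with $J$. Hence $A\in\fc$ and $S\in\cE^\perp$, where $\fc$ is $\so(n)\oplus\R I$, respectively $\mathfrak{gl}(m,\C)$. Bracketing twice with $\varphi_e$ gives $x^TeSex\in\fs_2$. This function has no term in $t$, so $\tr(Se^2)=0$ by~\eqref{eq:s2}. The matrices $e^2$ span a space containing $\cE^\perp$, and therefore $S=0$.

The space $\fs_2$ is spanned by this lift, by $\fk$ and by the $\varphi_e$. So all its elements have $S=0$ and $A\in\fc$. Moreover $\lambda$ is a $K$-invariant linear function of $Q$, say $\lambda=\lambda_0\tr Q$.

For any $\Omega\in\fs_3$, the vanishing of $S$ in $\partial_v\Omega$ and in $\delta_\eta\Omega$ gives $M=M_0=0$. Then $\delta_\eta\Omega$ has $A=\ell'\eta^T$. Since $\fc$ contains no matrix of rank one, $\ell'=0$. This proves~(b). It also shows, by~\eqref{eq:o1}, that
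\begin{equation}\label{eq:kerB}
D^2\big(\eta\cdot\Gamma(x)+(\eta\cdot x)(\ell\cdot x)\big)\in\ker B\qquad\text{for all }\eta .
\end{equation}

\step{Step 4: the function $h$.}
Let $K=SO(n)$. Then $B(q)=\beta(\tr q)I$ with $\beta\neq0$, and after changing the sign of $u$ we may assume $\beta>0$. Take $\Omega\in\fs_3$ with $\Delta c=e_0\cdot x$, $e_0\neq0$. Then $\ell=\lambda_0e_0$, and by~\eqref{eq:chris}
\[\Gamma=-\tfrac\beta2\big((e_0\cdot x)x-\tfrac12|x|^2e_0\big).\]
Condition~\eqref{eq:kerB} gives $\frac\beta2(n-2)+2\lambda_0=0$, which is~(a) with $\nu=\frac{n-2}2$. By~\eqref{eq:edge}, $h=\phi(s)$ with $s=\tr q$. Equation~\eqref{eq:frozen} with $A=I$, $\lambda=\nu$ and $\tr Q=-2/\beta$ becomes
\[(1-bs)\phi'=1-\tfrac{\beta\nu}2\phi,\qquad b=\tfrac{\beta(\nu+2)}2 .\]
Hence $\phi'=(1-bs)^{-4/(n+2)}$. This is type Y if $n\geq3$, and type K if $n=2$.

Let $K=U(m)$ with $m\geq2$. By equivariance $B(q)=bq'+b'(\tr q)I$. Taking $v\perp\xi,J\xi$ in~\eqref{eq:ink} gives $b'=0$. So $b\neq0$, and we may assume $b>0$. Since $\Gamma_v\in\fc$, the map $\Gamma$ is holomorphic. Then~\eqref{eq:kerB} with $\eta=\ell$ says that $(\ell\cdot x)^2$ is pluriharmonic. Hence $\ell=0$ for every element of $\fs_3$, so $\lambda_0=0$, which is~(a). For $q\in\cE^\perp$ we have $a(q)\in\cE^\perp$ by~\eqref{eq:edge}. Equation~\eqref{eq:frozen} with $Q\in\cE^\perp$ and $A=-\frac b2Q$ gives $a(I-bq)+(I-bq)a=2I$. So $a=(I-bq)^{-1}$, and the type is~K.
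\end{proof}

\begin{remark}\label{rem:natural}
The type is a contact invariant. For $n\ge2$ it is read from the restriction of $v^TB(\xi\xi^T)v$ to orthonormal pairs $\xi,v$, which~\eqref{eq:shear} does not change. This function is zero in type L, a non-zero constant in type Y, and a non-zero multiple of $(v\cdot J\xi)^2$ in type~K. For $n=1$, type Y is the case $h_3\neq0$. In particular, the points of type Y and those of type K form open sets.

Let $\cF_{t,z}\subset\cC_z$ be the Lagrangian plane spanned by $\partial_p$ in the final coordinates. It was obtained by normalizations with unique solutions, so it is intrinsic, and it is smooth on open sets of constant type. The space $\cC/\cF$ carries a metric in type~L. In the other types it carries a structure $\sJ$, which is a conformal class in type Y and a complex structure, up to sign, in type~K. These objects do not change when $\Lambda$ moves in its fibre. This is clear in type~L. In the other types it holds because $\fs_2$ is transitive on the fibre and preserves them, by~(a).
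\end{remark}

\subsection{The case of type L}

\begin{proposition}\label{prop:L}
If all points of an open set have type \textup{L}, then near each of them the equation is equivalent to a linear one.
\end{proposition}

\begin{proof}
\step{Step 1: reduction to a semilinear equation when $n\geq2$.}
Let $\theta^1,\dots,\theta^n$ be $1$-forms on $J^1$ that vanish on $\cF$ and are orthonormal on $\cC/\cF$, and put $\bar G=\sum_i(\theta^i)^2$. On a graph they form an orthonormal coframe, with dual frame $e_i$. The structure functions $c^i_{jk}=d\theta^i(e_j,e_k)$ depend only on the $2$-jet. So the curvature of $G$ has order three and is affine in $r$. By Lemma~\ref{lem:vert} it does not depend on $r$.

The sectional curvature of the plane $e_1\wedge e_2$ is $-e_1(c^2_{12})+e_2(c^1_{12})$ plus terms quadratic in the structure functions. Add to $r$ the cube of the covector $\theta^1$. The second term is unchanged, while $e_1(c^2_{12})$ changes by $d\theta^2(Z,e_2)=\frac12(\cL_Z\bar G)(e_2,e_2)$. Here $Z$ is a non-zero vector of $\cF$ with $d\kappa(Z,e_j)=0$ for $j\geq2$. We can rotate the coframe, and we can vary $\Lambda$ in an open set. Therefore, for every section $Z$ of $\cF$,
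\begin{equation}\label{eq:LZ}
\cL_Z\bar G=0\quad\text{on }Z^\perp:=\{v\in\cC:d\kappa(Z,v)=0\}.
\end{equation}
Let $Z'$ be a second section of $\cF$, independent of $Z$. Evaluating~\eqref{eq:LZ} on $(Z',v)$ shows that $[Z,Z']$, which lies in $\cC$, is $\bar G$-orthogonal to $Z^\perp$. By symmetry it is also orthogonal to $Z'^\perp$. These two hyperplanes span $\cC$, so $[Z,Z']\in\cF$. Thus $\cF$ is a Legendrian foliation, and in suitable contact coordinates it is spanned by $\partial_p$. Then $H$ is affine in $q$ and $G=G(t,x,u,p)$.

Now~\eqref{eq:LZ} says that the vector $\partial_pG(v,v)$ is parallel to $v$, so it equals $l(v)v$ with $l$ linear in $v$. Since $n\ge2$, the symmetry of second derivatives gives first $\partial_pl(v)=sv$ for a scalar $s$, and then $\partial_ps=0$. Hence $G(v,v)$ is a quadratic form in $(v,p\cdot v)$ with coefficients depending on $(t,x,u)$. In other words, $G$ is induced on graphs by a quadratic form $\hat G$ on the space of $(x,u)$.

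By Lemma~\ref{lem:vert}, any invariant of order two and weight zero that is polynomial in $q$ is independent of $q$, because $G$ is. Where $\hat G$ is non-degenerate, the Gauss equation shows that the curvature is a polynomial in $q$ of degree exactly two. So $\hat G$ is degenerate everywhere, and its kernel is an invariant line field transverse to the graphs. Straightening it to $\partial_u$, we get $G=G(t,x,u)$. The part of the curvature that depends on $q$ is now a non-zero multiple of the Kulkarni--Nomizu product of $G_u$ and $q$. Hence $G_u=0$.

\step{Step 2: the same reduction when $n=1$.}
The line field $\cF$ is integrable, so we may assume $a=a(t,x,u,p)$. The length $\int w\,dx$, with $w=a^{-1/2}$, is invariant. Its Euler--Lagrange expression, divided by $w$, is an invariant $\mathsf e$ of weight $-1$. It is affine in $q$, with slope $-w_{pp}/w$. Where $w_{pp}\neq0$, the function $\rho=|ww_{pp}|^{-1/2}$ is thus an invariant of weight one, and $\rho\,\mathsf e$ is a scalar invariant of order two that depends on $q$. This contradicts Lemma~\ref{lem:vert}, so $w_{pp}=0$.

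Hence $w\,dx$ is induced by an invariant $1$-form on the plane $(x,u)$. Straightening its kernel gives $a=a(t,x,u)$, and the symmetries take the form $\phi(t,x,u)+\xi(t,x)p$. Where $a_u\neq0$, take $\log a$ as the new variable $u$. The coefficient of $q$ in~\eqref{eq:det} gives $\phi=-2\xi_x$, so $\phi_u=0$. Differentiating~\eqref{eq:det} in $u$, we find that $H_u$ is a scalar invariant. It depends on $q$, which is again impossible. Hence $a_u=0$.

\step{Step 3: an invariant scale forces linearity.}
For all $n$ we now have $H=\Delta_Gu+f(t,x,u,p)$ with $G=G(t,x)$. The symmetries are of the form $\Omega=\phi(t,x,u)+\xi(t,x)\cdot p$, with $\xi(t,\cdot)$ a Killing field, and~\eqref{eq:det} reduces to
\begin{equation}\label{eq:semi}
\Omega_t+Y_\Omega f-\phi_uf+\Delta_G\phi+2\langle\nabla\phi_u,p\rangle+\phi_{uu}|p|^2=0 .
\end{equation}
We claim that, on an open set carrying a non-vanishing invariant $\rho(t,x,u,p)$ of weight one, a change $u\mapsto\psi(t,x,u)$ makes $f$ affine in $(u,p)$.

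Invariance of $\rho$ means $Y_\Omega\log\rho=\phi_u$. Let $\grad$ denote the gradient along graphs. The $p$-derivative of~\eqref{eq:semi} is $\cL_{Y_\Omega}f_p=-\xi_t-2\grad\phi_u$. So the vector field $V=f_p+2\grad\log\rho$ satisfies $\cL_{Y_\Omega}V=-\xi_t$. Differentiating $\cL_\xi G=0$ in time gives $\cL_{Y_\Omega}\partial_tG=\cL_{\xi_t}G$. It follows that
\[\Sigma=\partial_tG+\cL_VG\]
is an invariant of order three and weight zero. Its part depending on $r$ is $4\rho^{-1}\sum_k\rho_{p_k}r_{ijk}$. Hence $\rho_p=0$, and a change of $u$ makes $\rho=1$ and $\phi_u=0$.

We now apply three times the fact that invariants of order two and weight zero, polynomial in $q$, are independent of $q$. The part of $\Sigma$ depending on $q$ is $qf_{pp}G+Gf_{pp}q$, so $f_{pp}=0$. The part of $\nabla_v\Sigma$ depending on $q$ is then the symmetric product of $qv$ and $Gf_{pu}$, up to a constant factor, so $f_{pu}=0$. Finally, $f_u$ is a scalar invariant by~\eqref{eq:semi}, and its Hessian along graphs depends on $q$ through $f_{uu}q$. So $f_{uu}=0$, and the claim is proved.

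\step{Step 4: conclusion.}
By~\eqref{eq:semi}, $f_{ppp}$ and the trace-free part of $f_{pp}$ are invariants of weights $-2$ and $-1$. Their vanishing is not affected by changes of $u$. If one of them were non-zero somewhere, a power of its norm would be an invariant $\rho$, and Step~3 would show that it vanishes. So $f$ is $f_2(t,x,u)|p|^2$ plus a function affine in $p$.

A change $u\mapsto\psi$ with $\psi_{uu}=f_2\psi_u$ makes $f_{pp}=0$. Then $\phi_{uu}=0$ by~\eqref{eq:semi}, and only affine changes of $u$ preserve the condition $f_{pp}=0$. Now $f_{pu}$ is an invariant of weight $-1$, and so is $f_{uu}$ once $f_{pu}=0$. The same use of Step~3 shows that both vanish.
\end{proof}

\subsection{The case of types Y and K}

Put $\gamma=\nu/(\nu+2)$, and note that $\nu\geq-\frac12$. Let
\[\sP u=\Delta u,\quad\Psi(k)=k^\gamma/\gamma\quad\text{in type Y},\qquad
\sP u=(u_{j\bar k}),\quad\Psi(k)=\log\det k\quad\text{in type K},\]
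so that \eqref{Y} and~\eqref{K} both read $u_t=\Psi(-\sP u)$. For a vector field $\xi(x)$ write $\omega=\frac1n\dv\xi$. Let $\fm$ be the Lie algebra of the functions
\begin{equation}\label{eq:m}
\xi(x)\cdot p+\nu\omega(x)u+\chi(x),\qquad\sP\chi=0,
\end{equation}
where $\xi$ is holomorphic in type K and conformal in type Y (with $\xi'''=0$ if $n=1$). For these fields we have the classical covariance formula
\begin{equation}\label{eq:cov}
\sP(\xi\cdot\nabla u+\nu\omega u)=(\xi\cdot\nabla+\nu\omega+\Xi)\,\sP u .
\end{equation}
Here $\Xi k=2\omega k$ in type Y, and in type K the operator $\xi\cdot\nabla+\Xi$ is the Lie derivative of $(1,1)$-forms. For $n=1$ and arbitrary $\xi$, the term $\nu\xi'''u$ must be added on the right.

\begin{proposition}\label{prop:YK}
Suppose that on an open set the type is \textup{Y} (respectively \textup{K}), and that the fields $Y_\Omega$ span a distribution of constant rank on $J^1$. Then the equation is locally equivalent to~\eqref{Y} (respectively~\eqref{K}). Moreover, every local symmetry of~\eqref{Y} or~\eqref{K} belongs to $\fm$ at each time.
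\end{proposition}

\begin{proof}
\step{Step 1: transitivity and dilations.}
Let $y(z)$ be a local first integral of the fields $Y_\Omega$ at a fixed time. Then $|dy|^2_G$ is a scalar invariant of order two, so it does not depend on $q$. In the coordinates of Proposition~\ref{prop:frozen}, take $q=sI$. We find that $|y_x+sy_p|^2$ is a constant multiple of $(1-b''s)^\varepsilon$, with $b''>0$ and $0<\varepsilon<2$. This forces $y_x=y_p=0$ at the origin. So $dy$ vanishes on $\cC$ at every point, and $y$ is constant. By Frobenius' theorem, $\fg$ is transitive on $J^1$ at each time, hence on $J^2$.

Let $\mathfrak l$ be the Lie algebra of linear parts at $z$ of the germs of symmetries whose field vanishes at $(t,z)$. Let $\ell,\ell'$ be the coefficients of $ux$ and $up$ in $\Omega_3$. Since $S=0$, the linear part is
\begin{equation}\label{eq:lin}
\dot x=-Ax-\ell'u,\qquad\dot u=\lambda u,\qquad\dot p=Qx+(A^T+\lambda)p+\ell u .
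\end{equation}
By Lemma~\ref{lem:cubic} and~\eqref{eq:o1}, some element of $\fg$ gives $A+A^T=-2I$, and then $\lambda=-\nu$. We call its linear part $\sD$ a \emph{dilation}. The \emph{degrees} of a space on which $\sD$ acts are the real parts of its eigenvalues. Thus
\[\cC/\cF\ \text{ has degree }1,\qquad N\ \text{ has degree }-\nu,\qquad\cF\ \text{ has degree }-1-\nu .\]
An invariant tensor field on $J^1$ is annihilated by $\sD$. It therefore vanishes if it takes values in a space with non-zero degrees. We use this repeatedly.

\step{Step 2: the independent variables.}
Let $\cV\subset T_zJ^1$ be the sum of the generalized eigenspaces of $\sD$ of degree less than one. It has dimension $n+1$, and $\cV\cap\cC=\cF$.

The image of $\mathfrak l$ in $\mathfrak{gl}(\cC_z)$ preserves $\cF$, so under $\operatorname{ad}\sD$ it has degrees $0$ and $-2-\nu$. An element of the kernel has $\Omega_2=0$. Then $\Omega_3\in\fs_3$ by~\eqref{eq:graded}, and $\ell'=0$ by Proposition~\ref{prop:frozen}(b). So the kernel consists of maps $N\to\cF$, of degree $-1$. All degrees of $\mathfrak l$ are thus non-positive, and $\mathfrak l$ preserves $\cV$. Any other dilation then has degree one on $T_zJ^1/\cV\cong\cC/\cF$ and smaller degrees on $\cV$, so it defines the same $\cV$. By transitivity on $J^2$, dilations can be chosen smoothly in $(t,z)$. Hence $\cV$ is a smooth distribution, preserved by all local symmetries.

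Its Frobenius tensor $\bigwedge^2\cV\to TJ^1/\cV$ has degrees among $2+2\nu$ and $3+2\nu$, so $\cV$ is integrable. Then $\cF=\cV\cap\cC$ is integrable too, because $[\cF,\cF]\subset\cC$. Take $n$ independent first integrals of $\cV$ as the new $x$, and one more first integral of $\cF$ as the new $u$. The contact form becomes proportional to $du-p\cdot dx$, which defines the new $p$. In these coordinates $\cV=\ker dx$, and every symmetry has the form $\Omega=\phi(t,x,u)+\xi(t,x)\cdot p$.

\step{Step 3: the structure $\sJ$ is flat.}
This step is empty for $n=1$. A variation of $\sJ$ is an endomorphism of $\R^n$, which is symmetric and trace-free in type Y, and anticommutes with $J$ in type~K. We first show:
\begin{itemize}
\item[$(*)$] an invariant field $T$ of such endomorphisms, of order one and weight zero, vanishes.
\end{itemize}
Its covariant derivative is affine in $r$, hence independent of $r$. At a point with centred coordinates, adding a cubic $c$ to $r$ changes the Christoffel matrices of $G$ by the solution $\Gamma_v$ of~\eqref{eq:chris}. So $T$ commutes with all the matrices~\eqref{eq:wedge}. These span $\so(n)$ in type~Y. In type K they are multiples of $\xi\wedge J\xi$, and their span contains $J$. This proves~$(*)$.

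The invariant $\partial_p\sJ$ has degree $1+\nu$, so it vanishes. Then $\partial_u\sJ$ is an invariant of weight $-1$ and degree $\nu$, which vanishes in type~Y. In type K, the coefficient of $\log\det$ in $H$ is a non-vanishing invariant of order one and weight one. Multiplying $\partial_u\sJ$ by it and applying $(*)$, we get $\partial_u\sJ=0$ in this case too. So $\sJ=\sJ(t,x)$.

The Nijenhuis, Weyl and (for $n=3$) Cotton tensors of $\sJ$ have degrees $-1$, $-2$ and $-3$, so they vanish. We apply the Newlander--Nirenberg theorem, or the Weyl--Schouten theorem, to get coordinates $x$ in which $\sJ$ is the standard structure. These coordinates can be taken smooth in $t$. In the first case this is the complex Frobenius theorem~\cite{Nir}, and in the second they are found by integrating a Frobenius system.

By Proposition~\ref{prop:frozen}, after changing the sign of $u$ if necessary,
\begin{equation}\label{eq:form}
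H=C-\rho\,\Psi(k),\qquad k=f-\sP u,
\end{equation}
where $\rho>0$, $f$ and $C$ are functions of $(t,x,u,p)$. The fields $\xi$ preserve $\sJ$.

\step{Step 4: normalization of $\rho$ and $f$.}
We have $Y_\Omega k=(\phi_u+\Xi)k+R$, where $R$ does not depend on $q$. Insert~\eqref{eq:form} into~\eqref{eq:det}. The functions $1$, $\Psi(k)$ and the components of $\Psi'(k)$ are linearly independent, so
\begin{equation}\label{eq:split}
R=0,\qquad Y_\Omega\log\rho=(1-\gamma)(\phi_u-\nu\omega),\qquad
\Omega_t+\{\Omega,C\}=\begin{cases}0&\text{in type Y},\\ \rho\,(m\phi_u+\dv\xi)&\text{in type K}.\end{cases}
\end{equation}
By the second equation $\partial_p\log\rho$ is invariant. Its degree is $1+\nu$, so it vanishes. The change $u\mapsto\psi(t,x,u)$ with $\psi_u^{1-\gamma}=1/\rho$ makes $\rho=1$. Then $\phi=\nu\omega u+\chi(t,x)$, and by~\eqref{eq:cov} the equation $R=0$ reads
\begin{equation}\label{eq:f}
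Y_\Omega f=(\nu\omega+\Xi)f+\sP\chi\qquad(+\,\nu\xi'''u\ \text{ if }n=1).
\end{equation}
Apart from the last terms, this is the transformation law of a tensor of degree $-2-\nu$. Hence $f_p$ is an invariant of degree $-1$, and vanishes. If $n\geq2$, then $f_u$ is an invariant of degree $-2$, and vanishes.

If $n=1$, then $f_{uu}$ is an invariant of degree $-\frac52$, so $f=f_0(t,x)+f_1(t,x)u$. Take $w>0$ with $w_{xx}=f_1w$, and put $d\tilde x=w^{-2}dx$ at fixed $t$, and $\tilde u=u/w$. Then $u_{xx}-f_1u=w^{-3}\tilde u_{\tilde x\tilde x}$. This change removes $f_1$ and keeps $\rho=1$.

So $f=f(t,x)$ in all cases. In type K, the exterior derivative of the $(1,1)$-form $f$ is invariant by~\eqref{eq:f}. It has degree $-3$, so $f$ is closed. In both types we can therefore solve $\sP u_0=f$ locally, smoothly in $t$, and subtract $u_0$ from $u$. Now $f=0$, and~\eqref{eq:f} shows that $\Omega(t,\cdot)\in\fm$.

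The equations \eqref{Y} and~\eqref{K} are complete of order three (see Section~\ref{s:end}). They are transitive on $J^1$, and their explicit dilations give $\cV=\ker dx$. So they are already normalized as above, which proves the last claim of the proposition.

\step{Step 5: removal of $C$.}
By the last equation of~\eqref{eq:split}, $\{\Omega,C\}\in\fm$ at each time, for all $\Omega\in\fg$. Consequently, if a structure is preserved by $\fm$, its Lie derivative along $Y_C$ is an invariant. For $\cV$ this derivative lies in $\operatorname{Hom}(\cV,TJ^1/\cV)$, with degrees $1+\nu$ and $2+\nu$. It vanishes, so $C$ is the sum of $\zeta(t,x)\cdot p$ and a function of $(t,x,u)$. If $n\geq2$, then $\cL_\zeta\sJ=0$ by $(*)$. If $n=1$, the identity $(\xi\zeta'-\zeta\xi')'''=\xi\zeta''''+2\xi'\zeta'''$ shows that $\zeta'''$ is an invariant of degree $-2$, so $\zeta'''=0$.

Thus $C$ is an element of $\fm$, depending on $t$, plus a function $\psi(t,x,u)$. The bracket $\{\Omega,\psi\}$ lies in $\fm$ and does not depend on $p$. It is therefore independent of $u$ and annihilated by $\sP$. The first fact gives $Y_\Omega\psi_u=0$, so by transitivity $\psi=c(t)u+\psi_0(t,x)$. The second fact and~\eqref{eq:cov} show that $\sP\psi_0$ is an invariant of degree $-2-\nu$, so $\sP\psi_0=0$. The equation has become
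\[u_t+\zeta\cdot\nabla u+\big(\tfrac\nu n\dv\zeta+c(t)\big)u+\psi_0=\Psi(-\sP u).\]
We remove the first-order terms by the method of characteristics, writing
\[u=\lambda(t)\,|\det D\varphi_t|^{\nu/n}\,v(t,\varphi_t(x))+\chi(t,x).\]
Here $\lambda'=-c\lambda$, $\lambda>0$, the map $\varphi_t$ is the inverse of the flow of $\zeta$, and $\sP\chi=0$. By the integrated form of~\eqref{eq:cov},
\[v_t=\lambda^{\gamma-1}\big(\Psi(-\sP v)+\chi_1(t,x)\big),\]
where $\chi_1=0$ in type Y and $\chi_1$ is pluriharmonic in type~K. We subtract $\int\lambda^{\gamma-1}\chi_1\,dt$ from $v$ and take $\int\lambda^{\gamma-1}dt$ as the new time. This gives \eqref{Y} or~\eqref{K}.
\end{proof}

\subsection{Proof of the main theorems}\label{s:end}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Consider the interior of the set of points of type L, together with the points of type Y or K near which the rank of the fields $Y_\Omega$ on $J^1$ is constant. By Remark~\ref{rem:natural} this set is open and dense. Propositions~\ref{prop:L} and~\ref{prop:YK} apply there. The three forms are mutually inequivalent because their types differ. We turn to the converse, which does not use these propositions.

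For~\eqref{L}, every solution $w(t,x)$ of the homogeneous equation is a symmetry. Extend the coefficients from a neighborhood of $(t_0,x_0)$ to a uniformly parabolic operator with bounded derivatives. Solve the backward Cauchy problem from time $t_0+\varepsilon$, taking as data the monomials of degree at most $k$, cut off away from $x_0$. For small $\varepsilon$, the spatial $k$-jets of these solutions form a basis at $(t_0,x_0)$, and hence at nearby points. So~\eqref{L} is locally complete of every order.

For~\eqref{Y}, the elements of $\fm$ are symmetries by~\eqref{eq:cov}, and
\begin{equation}\label{eq:DY}
\Delta\Omega[g]=\xi\cdot\nabla\Delta g+(\nu+2)\,\omega\,\Delta g .
\end{equation}
Dilations and special conformal fields centred at $x_0$ give $\omega$ an arbitrary $1$-jet, with $\xi(x_0)=0$. Since $\Delta g\neq0$, we can make the $1$-jet of~\eqref{eq:DY} equal to that of $\Delta\varphi$. The Taylor polynomial of degree three of $\varphi-\Omega[g]$ is then harmonic, and we add it to $\chi$.

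For~\eqref{K}, the functions $\xi\cdot p+t\dv\xi+\chi$ are symmetries whenever $\xi$ is holomorphic and $\chi$ is pluriharmonic. Take $x_0=0$ and complex coordinates $z^j$. Modulo pluriharmonic polynomials, a real $3$-jet is determined by its terms of bidegrees $(1,1)$ and $(2,1)$. We have $\xi\cdot\nabla g=2\operatorname{Re}\sum_j\xi^jg_j$, and the matrix $(g_{j\bar k})$ is invertible. So a linear $\xi$ produces any term of bidegree $(1,1)$, and then a quadratic $\xi$ produces any term of bidegree $(2,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
We have just proved that (iii) implies (ii), and (ii) clearly implies~(i).

The equations \eqref{Y} and~\eqref{K} are not complete of order four on any open set. Indeed, let $g$ be a quadratic polynomial with a given $2$-jet. By Proposition~\ref{prop:YK}, every symmetry has the form~\eqref{eq:m}. In type Y, the function~\eqref{eq:DY} is then affine. In type K, $\Omega[g]$ is the real part of a function that is affine in $\bar z$ with holomorphic coefficients. In both cases $\Delta^2\Omega[g]=0$, so $\varphi=|x-x_0|^4$ cannot be matched.

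Now assume (i). The points of type Y or K in the given neighborhood form an open set. If this set were not empty, the equation would be equivalent to \eqref{Y} or~\eqref{K} on part of it, which is impossible. So all points have type L, and Proposition~\ref{prop:L} gives~(iii).
\end{proof}

\section{Merton's problem and the two exceptional problems}\label{s:models}

\subsection{Merton's optimal portfolio problem}

With smooth coefficients and an interior optimum, the HJB equation of Merton's problem has the form studied in~\cite{DMTU},
\[u_t-\frac{\theta(t)^2}{2}\,\frac{u_x^2}{u_{xx}}+r_0\,xu_x+h_V(t,u_x)=0 .\]
Here $\theta$ is the market price of risk, $r_0$ is the interest rate and $h_V$ comes from the utility of consumption. Assumption~\ref{ass} holds where $\theta\neq0$, $u_x>0$ and $u_{xx}<0$. The classical Legendre transformation $y=u_x$, $v=u-xu_x$ gives the linear equation
\[v_t+\tfrac12\theta^2y^2v_{yy}-r_0\,yv_y+h_V(t,y)=0 .\]
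So the Noether martingales of Merton's problem are locally complete of every order, and those that depend only on $(t,u_x)$ already suffice. By Theorem~\ref{thm:four}, every problem that satisfies Assumption~\ref{ass} and is complete of order four has, locally, a linear dual equation of this kind.

When the control acts only on the drift, we have $a=a(t,x)$ and the type is~L. Steps~3 and~4 in the proof of Proposition~\ref{prop:L} then show that order three already forces linearization by a substitution $u\mapsto\psi(t,x,u)$, such as the Cole--Hopf transformation.

\subsection{Control of the speed of a Brownian motion}

Let $n\neq2$ and $dX_t=\sqrt{2\alpha_t}\,dW_t$, with a scalar control $\alpha_t>0$ and running reward
\[L(\alpha)=-\tfrac4{n-2}\,\alpha^{-(n-2)/4}.\]
The HJB equation is~\eqref{Y}, and the optimal control is $\alpha=(-\Delta U)^{-4/(n+2)}$. The special conformal symmetries give the local martingales
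\[2X^i_t\,X_t\cdot\nabla U-|X_t|^2\,\partial_iU+(n-2)X^i_t\,U,\qquad i=1,\dots,n,\]
with $U$ evaluated at $(t,X_t)$. In the reversed time $s=T-t$, the function $k=-\Delta U$ solves $k_s=\gamma^{-1}\Delta k^\gamma$ with $\gamma=\frac{n-2}{n+2}$. This is the conformally invariant fast diffusion equation (see~\cite{DKS}). For $n\geq3$ it says that $G=k^{4/(n+2)}|dx|^2$ follows the Yamabe flow, up to a constant rescaling of time. For $n=1$, the Legendre transformation turns~\eqref{Y} into $v_s=3v_{yy}^{1/3}$, the affine curve shortening flow of~\cite{AGLM}.

\subsection{Control of a conformal martingale}

Let $X$ be a conformal martingale in $\C^m$, so that $[X^j,X^k]=0$. The control is the positive definite Hermitian matrix $\alpha_t$ with $d[X^j,\bar X^k]_t=\alpha_t^{j\bar k}dt$. Such controls were used by Gaveau~\cite{Gav} to solve the complex Monge--Amp\`ere equation. With running reward $L(\alpha)=m+\log\det\alpha$, the HJB equation is~\eqref{K}. Every holomorphic vector field $\xi$ gives the local martingale
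\[\xi(X_t)\cdot\nabla U(t,X_t)+t\dv\xi(X_t).\]
In reversed time, $v=-U$ solves $v_s=\log\det(v_{j\bar k})$, so the inverse of the optimal covariance follows the K\"ahler--Ricci flow~\cite{Cao}.

For $n\geq2$, both exceptional problems have infinitely many Noether martingales, just as Merton's problem does. What separates them from it is the fourth moment: for a quadratic terminal reward, no Noether martingale reproduces $|X_T-x_0|^4$ to fourth order.

\end{document}
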